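\documentclass{autart}

\usepackage{amssymb,amsmath}
\usepackage{natbib}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prf}{\noindent{\em Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}
\newcommand{\stp}[1]{\medskip\noindent{\bf Step #1:}}

\begin{document}

\begin{frontmatter}
\title{A Zero--One Law and an ISS Criterion for Lossless Linear Systems with Finitely Many Unbounded Intermittent Dampers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a finite-dimensional lossless linear plant, run at speed $\omega>0$ and damped along finitely many fixed directions. The damping gains are arbitrary non-negative locally integrable functions of time, so the energy is only a non-strict Lyapunov function. From the running integrals of the gains we form finitely many explicit rates. If none of them is integrable, the system is asymptotically stable for almost every $\omega$. Otherwise it is asymptotically stable for no $\omega$. If all of them are persistently exciting, the system is input-to-state stable (ISS) for all small $\omega$. Otherwise it is ISS for no $\omega$. As an application, we characterize energy decay for constant coefficient symmetric hyperbolic systems with such time-dependent damping.
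\end{abstract}
\end{frontmatter}

\section{Introduction}
Energy arguments usually produce Lyapunov functions whose derivatives are merely non-positive. Building on \citep{M03}, \citet{MM05} showed that an estimate $\dot V\le -p(t)\mu(|x|)+\gamma(|u|)$ is as good as a strict one when $p$ is bounded and persistently exciting. They deduced input-to-state stability (ISS) in the sense of \citep{S89}, and they measured the decay of solutions by $\int p$. In that setting the whole state is dissipated whenever $p>0$. In a mechanical structure or a circuit, each damper sees a single output and follows its own schedule. It can also become so stiff that it locks its output and dissipates almost nothing. We ask what takes the place of $p$ in this situation.

For a controllable lossless plant with one bounded, persistently exciting gain, exponential stability is proved in \citep{CCLS08}; see \citep{HST12} for sufficient conditions in infinite dimensions. Exact results for unbounded gains center on the oscillator $\ddot y+p(t)\dot y+\omega^2y=0$. \citet{Sm61} characterized its asymptotic stability when $p$ has a positive lower bound, and \citet{HKT95} weakened this bound to an integral one. Coupled oscillators and uniform asymptotic stability are treated in \citep{Su14,IS17}, again under lower bounds on the damping. The obstacle to dropping such bounds is resonance. Even a bounded non-integrable gain can fail to stabilize if it acts near the turning points of a solution \citep{H96}, while well timed pulses give arbitrarily fast decay \citep{GGH16}. With several dampers there is a second obstacle. Locking some outputs changes the modes that the other dampers see, and the locked set can change on all time scales.

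We show that resonance affects only a null set of plant speeds, and that the rest is decided by a test of Hautus type. The plant is linear, lossless and of any finite dimension. There are finitely many fixed damping directions, which may be linearly dependent. The gains need no upper bound, positive lower bound or regularity, and need not be related to each other. To our knowledge, no necessary and sufficient condition was available in this generality. The main idea is to continue an almost undamped motion to imaginary speeds, where it becomes a gradient flow of a Rayleigh quotient. Section \ref{sec2} defines the rates that replace $p$. Section \ref{sec3} proves the zero--one law, the ISS criterion for small speeds, and a decay estimate. Section \ref{sec4} gives examples and a time-dependent form of the condition of \citet{SK85}. Section \ref{sec5} concludes.

\section{Preliminaries}\label{sec2}
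We study the system
\begin{equation}\label{sys}
\dot x=\omega Sx-P(t)x+u,\quad P(t)=\sum_{a=1}^m p_a(t)b_ab_a^*,
\end{equation}
for $t\ge0$ and $x,u\in\C^n$. Here $\omega>0$, $S^*=-S$, and $b_1,\dots,b_m\in\C^n$. The {\em gains} $p_a\ge0$ are locally integrable, and are extended by zero to $t<0$. Real systems are included by complexification, and constant internal losses are included as dampers with constant gains.

A {\em solution} always means a solution for $u=0$. We write $\Phi_\omega(t,s)$ for the transition matrix, $\Pi_K$ for the orthogonal projection onto a subspace $K$, and $S_K=\Pi_KS\Pi_K$. The {\em dissipation} of a function $x$ on an interval $J$ is
\[
D(x;J)=\int_Jx^*Px\,dt=\sum_a\int_Jp_a|b_a^*x|^2dt .
\]
Solutions satisfy $|x(s)|^2-|x(t)|^2=2D(x;[s,t])$, so $|x|^2$ is a non-strict Lyapunov function.

\begin{defn}
Fix $\omega$. The system (\ref{sys}) is {\rm asymptotically stable} if all solutions tend to $0$. It is {\rm ISS} if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that $|x(t)|\le\beta(|x(s)|,t-s)+\gamma(\|u\|_\infty)$ along all trajectories, for $t\ge s\ge0$. A bounded measurable $r\ge0$ is a {\rm decay rate} if, for some $\beta\in\mathcal{KL}$, all solutions satisfy
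\[
|x(t)|\le\beta\Big(|x(s)|,\int_s^tr\Big),\qquad t\ge s\ge0 .
\]
\end{defn}
The last notion is the zero-input form of the ISS(p) estimate of \citep{MM05}. By linearity, ISS holds exactly when $\sup_{s\ge0}\|\Phi_\omega(s+T,s)\|<1$ for some $T>0$.

The {\em mass} of damper $a$ on $J$ is $\int_Jp_a$. Let $L(J)$ be the set of dampers whose mass on $J$ is at least $1$, and put $G(J)=\spn\{b_a:a\in L(J)\}$. We say that $J$ {\em holds} a vector $g$ if $g\in G(J)$.

\begin{defn}\label{rates}
For $v,g\in\C^n$, set
\begin{align*}
\tau_g(t)&=\inf\big(\{1\}\cup\{r>0:[t-r,t]\text{ holds }g\}\big),\\
q_{v,g}(t)&=\tau_g(t)+\sum_{a:\;b_a^*v\ne0}p_a(t).
\end{align*}
The pair $(v,g)$ is a {\rm mode} if $v\ne0$ and $g=(S-\ii\lambda)v$ for some $\lambda\in\R$, called its frequency. The {\rm rates} of (\ref{sys}) are the functions $q_{v,g}$ of the modes.
\end{defn}
We do not require $v$ to be an eigenvector. To sustain the motion $e^{\ii\omega\lambda t}v$, the dampers must not see $v$, and they must supply a force along $g$. The two terms of $q_{v,g}$ measure the failure of these requirements.

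The {\em label} of a pair $(v,g)$ consists of the set $\{a:b_a^*v\neq0\}$ and the family of sets $L$ for which $g\in\spn\{b_a:a\in L\}$. There are finitely many labels, and $q_{v,g}$ depends only on the label and the gains. Hence {\em there are finitely many rates}, and they do not involve $\omega$.

Let $\kappa(s,t)$ be the largest number of non-overlapping subintervals of $[s,t]$, each of length at least $1$, on each of which every rate has integral at least $1$.

Given $g\ne0$ and a starting time $t_0$, the {\em cells} of $g$ are the intervals $[t_k,t_{k+1}]$, where $t_{k+1}$ is the first $t>t_k$ such that $[t_k,t]$ holds $g$ or $t=t_k+1$. They do not accumulate, because the gains are locally integrable. If $\ell_k=t_{k+1}-t_k$ and $t_k<t<t_{k+1}$, then
\begin{equation}\label{cells}
t-t_k\le\tau_g(t)\le\ell_{k-1}+\ell_k,
\end{equation}
where the upper bound requires $k\ge1$.

Below, $C$ and $c$ denote positive constants that can change from line to line. We need two estimates. The first is a continuous-time relative of known bounds for products of finitely many projections; see \citep{KKM09}.

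\begin{lem}\label{osc}
There is a constant $C$, depending only on $b_1,\dots,b_m$, such that if $\dot x=f-Px$ on a compact interval $J$ and $e=\int_J|f|+D(x;J)^{1/2}$, then
\[
|x(t)-x(s)|\le Ce,\quad |\Pi_{G(J)}x(t)|\le Ce\quad\forall s,t\in J .
\]
\end{lem}
\prf The first bound implies the second, since $\min_J|b_a^*x|\le e$ for $a\in L(J)$. We prove the first by induction on $m$, the case $m=0$ being clear. We may assume $J=[s,t]$. If some damper has mass at most $1$, its term in $Px$ has $L^1$ norm at most $|b_a|D(x;J)^{1/2}$. We move it into $f$ and use the induction hypothesis.

Otherwise, let $s'$ be the first time at which all masses on $[s,s']$ are at least $1$. One of them equals $1$, so both bounds hold on $[s,s']$. Hence the component of $x(s)$ in $\spn\{b_1,\dots,b_m\}$ is at most $Ce$. Arguing from the right endpoint gives the same for $x(t)$. The orthogonal component changes by at most $\int_J|f|$. \eop

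\begin{lem}\label{mode}
Let $(v,g)$ be a mode with frequency $\lambda$ and $|v|=1$, and let $\Omega>0$. There is a constant $C$, independent of the gains, with the following property. Let $\omega\le\Omega$, let $J=[s,s']$ have length at least $1$, and let $x$ be a solution with $|x(s)|\le1$. Put $Q=\int_Jq_{v,g}$ and $D=D(x;J)$. Then for $t\in J$,
\begin{equation}\label{test}
|v^*x(t)-e^{\ii\omega\lambda(t-s)}v^*x(s)|\le C(Q+\sqrt{QD}).
\end{equation}
If $x(s)=v$, then $D\le CQ$.
\end{lem}
\prf The derivative of $e^{-\ii\omega\lambda t}v^*x$ has modulus $|\omega g^*x+v^*Px|$. The Cauchy--Schwarz inequality gives $\int_J|v^*Px|\le C\sqrt{QD}$.

If $g\ne0$, cut $J$ into the cells of $g$ starting at $s$, and merge the last incomplete cell with its predecessor. By (\ref{cells}), the resulting intervals $J_k$ satisfy $\sum|J_k|^2\le4Q$. Each one holds $g$ or has length at least $1$. So Lemma \ref{osc} gives $|g^*x|\le C(|J_k|+D(x;J_k)^{1/2})$ on $J_k$. Integrating and summing proves (\ref{test}).

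If $x(s)=v$, then $D\le1-|x(s')|\le C(Q+\sqrt{QD})$, which gives the last claim. \eop

\section{Equivalent Characterizations of Stability and ISS}\label{sec3}
We now show that the rates decide the behavior of (\ref{sys}). No assumptions are made beyond those of Section \ref{sec2}.

\begin{thm}\label{main}
The following are equivalent:\newline
$(C_1)$ (\ref{sys}) is asymptotically stable for some $\omega>0$.\newline
$(C_2)$ (\ref{sys}) is asymptotically stable for almost every $\omega>0$.\newline
$(C_3)$ Every rate $q$ satisfies $\int_0^\infty q=\infty$.
\end{thm}

\begin{thm}\label{iss}
The following are equivalent:\newline
$(C_4)$ (\ref{sys}) is ISS for some $\omega>0$.\newline
$(C_5)$ (\ref{sys}) is ISS for all sufficiently small $\omega>0$.\newline
$(C_6)$ There are $T,\varepsilon>0$ such that every rate $q$ satisfies $\int_t^{t+T}q\ge\varepsilon$ for all $t\ge0$.
\end{thm}

\begin{thm}\label{rate}
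{\rm (a)} For all $\Omega,\delta>0$ there is $c>0$, independent of the gains, such that for all $t\ge s\ge0$,
\[
\|\Phi_\omega(t,s)\|\le2e^{-c\kappa(s,t)}
\]
for all $\omega\in(0,\Omega]$ outside a set of measure at most $\delta$. This set may depend on $s$, $t$ and the gains.\newline
{\rm (b)} If $r$ is a decay rate for some $\omega$, then there is $C$ such that $\int_s^tr\le C(1+\kappa(s,t))$ for all $t\ge s\ge0$.
\end{thm}

The implications $(C_2)\Rightarrow(C_1)$ and $(C_5)\Rightarrow(C_4)$ are trivial. Step 1 proves the necessity statements. Steps 2--4 prove $(C_6)\Rightarrow(C_5)$, and Steps 5--8 prove Theorem \ref{rate}(a) and $(C_3)\Rightarrow(C_2)$.

\stp{1} {\em Necessity.} Suppose the rate of a mode $(v,g)$ with $|v|=1$ is integrable. By Lemma \ref{mode}, if $s$ is large, the solution with $x(s)=v$ satisfies $|x(t)|^2\ge1/2$ for all $t\ge s$. This proves $(C_1)\Rightarrow(C_3)$.

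Let $r$ be a decay rate. There is $R>0$ such that any interval on which $\int r\ge R$ has length at least $1$ and has a transition matrix of norm at most $1/2$. Apply Lemma \ref{mode} to one mode of each label. This gives $c>0$ such that every rate has integral at least $c$ on every such interval. Joining $\lceil1/c\rceil$ of these intervals at a time proves Theorem \ref{rate}(b). The case $r\equiv1$ gives $(C_4)\Rightarrow(C_6)$.

\stp{2} {\em Limits without dissipation.} The remaining proofs are by contradiction and involve sequences of gains $p^j_a$, with matrices $P^j$. All limits in $j$ are taken along a fixed free ultrafilter, and ``for large $j$'' means for all $j$ in some member of it. Thus bounded sequences converge, and a sequence with finitely many values is constant for large $j$. A non-negative sequence either is bounded for large $j$ or tends to $\infty$.

Given gains $p^j_a$ on a compact interval $I$, let $F_a$ be the set of $t\in I$ such that the mass of damper $a$ on every neighborhood of $t$ tends to $\infty$. This set is closed. Put
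\begin{equation}\label{K}
K(t)=\{w:\ b_a^*w=0\text{ whenever }t\in F_a\}.
\end{equation}

\begin{lem}\label{lim}
Let $\dot x_j=f_j-P^jx_j$ on $I$. Suppose that $D(x_j;I)\to0$ and that $f_j$ converges uniformly to a continuous $f$. Then for $t_0\in I$, the functions $x_j-x_j(t_0)$ converge uniformly to a Lipschitz function $y$, and $\dot y=\Pi_{K(t)}f$ a.e. If the $x_j$ are bounded, then $\lim x_j(t)\in K(t)$ for all $t$.
\end{lem}
\prf Lemma \ref{osc} gives $|x_j(t)-x_j(s)|\le C|t-s|+o(1)$, whence the uniform convergence. Applied to small neighborhoods of $t\in F_a$, it also gives $b_a^*x_j(t)\to0$. This proves the last claim. It also shows that $b_a^*y$ is constant on $F_a$, so $\dot y(t)\in K(t)$ a.e.

Now fix $t$. The dampers with $t\notin F_a$ have bounded mass near $t$, so their terms in $P^jx_j$ tend to $0$ in $L^1$ there. The other terms are annihilated by $\Pi_{K(t)}$. Hence $\Pi_{K(t)}\dot y(t)=\Pi_{K(t)}f(t)$ whenever $\dot y(t)$ exists. \eop

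Intervals whose lengths have a finite positive limit are identified with one fixed interval by affine changes of time. If the lengths tend to $0$, Lemma \ref{osc} shows that the increments of $x_j$ tend to $0$.

\stp{3} {\em Witnesses.} Call a pair $(v,g)$ {\em admissible} if $b_a^*v=0$ implies $b_a^*(Sv-g)=0$ for each $a$. Modes are admissible. The next lemma turns a lower bound on $\int q_{v,g}$ into an obstruction that does not depend on $\omega$.

\begin{lem}\label{wit}
Fix a label, with functions $q^j$, a number $h>0$, and a probability measure $\nu$ on a compact subset of $(0,\infty)$. Let $R_j$ be compact intervals with closed $h$-neighborhoods $R_j^+$. Let $x_j(\cdot,\omega)$ be solutions on $R_j^+$, measurable in $\omega$, with $|x_j|\le1$. Assume that
\[
\int_{R_j}q^j\ge\eta_j>0,\quad \bar D_j:=\int D(x_j;R^+_j)\,d\nu=o(\eta_j).
\]
Then one of the following holds.\newline
{\rm (i)} For large $j$, there are intervals $I_j\subseteq R_j^+$ of a fixed positive length that do not hold $g$, for any pair $(v,g)$ with this label.\newline
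{\rm (ii)} There are times $t_j\in R_j^+$ and a subspace $W$ such that $\dist(x_j(t_j,\cdot),W)\to0$ in $\nu$-measure, and $v\notin W$ for every admissible pair $(v,g)$ with this label.
\end{lem}
\prf Means are taken with respect to $\nu$. Let $(v,g)$ have the given label. All choices below depend on this pair only through its label. Suppose some damper with $b_a^*v\ne0$ has mass at least $\eta_j/(m+1)$ on $R_j$. Then (ii) holds with $W=\ker b_a^*$, if $t_j\in R_j$ minimizes the mean of $|b_a^*x_j|^2$.

Otherwise $\int_{R_j}\tau_g\ge\eta_j/(m+1)$, so $g\ne0$. Cut $R_j^+$ into cells of $g$, starting at its left endpoint and truncating the last cell. Let $\mu_j$ be the greatest length that occurs. If $\mu_j\not\to0$, an initial part of a longest cell gives (i). Assume from now on that $\mu_j\to0$.

{\em Choice of a cell.} Choose integers $M_j\to\infty$ so slowly that $M_j\mu_j\to0$ and $M_j^2\bar D_j=o(\eta_j)$. Let $\Sigma$ index the cells that meet $R_j$, together with the preceding cell. By (\ref{cells}), $\sum_{k\in\Sigma}\ell_k^2\ge c\eta_j$. For $k\in\Sigma$, let $k^*$ maximize $\ell_{k'}2^{-|k'-k|/M_j}$ over all cells $k'$. Then
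\begin{align*}
\ell_{k'}&\le2\ell_{k^*}&&\text{if }|k'-k^*|\le M_j,\\
\ell_{k'}&\le2^{-|k'-k^*|/M_j}\ell_{k^*}&&\text{if $k'$ lies between $k$ and $k^*$,}
\end{align*}
where the endpoints $k$ and $k^*$ are included. The second bound places cell $k^*$ within distance $CM_j\mu_j\to0$ of $R_j$. So it has $M_j$ complete neighbors on each side, and all these cells hold $g$. The same bound gives $\sum_\Sigma\ell_k^2\le CM_j\sum\ell_{k^*}^2$, where the last sum is over the distinct $k^*$.

Call the union of cell $k^*$ and these $2M_j$ neighbors its window. The mean dissipations on the windows add up to at most $(2M_j+1)\bar D_j$. Hence one of the cells $k^*$, say $[t_j,t_j+l_j]$, has mean dissipation $o(l_j^2)$ on its window. Renumber the cells so that this is cell $0$.

For each cell $k$ of this window and each damper $a$ of mass at least $1$ on that cell, choose a time $t^j_{a,k}$ in the cell that minimizes the mean of $|b_a^*x_j|^2$. These minima add up to $o(l_j^2)$. By Markov's inequality there are sets $E_j$ with $\nu(E_j)\to1$ such that, uniformly for $\omega\in E_j$, the dissipation on the window and $\sum_{a,k}|b_a^*x_j(t^j_{a,k},\omega)|^2$ are both $o(l_j^2)$.

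{\em Definition of $W$.} Use the time $\sigma=(t-t_j)/l_j$ and the gains $l_jp_a^j$, so that masses are unchanged. The cells converge to adjacent, possibly degenerate, intervals $Y_k$, $k\in\mathbb Z$, with $Y_0=[0,1]$ and $|Y_k|\le2$. For large $j$, the dampers of mass at least $1$ on cell $k$ form a fixed set $L_k$, whose directions span a space containing $g$. The times $t^j_{a,k}$ converge to points $\sigma_{a,k}\in Y_k$.

Define $K(\sigma)$ by (\ref{K}) in the interior of each $Y_k$. There $K(\sigma)^\perp$ is spanned by directions from $L_k$. Moreover $g\notin K(\sigma)^\perp$, because a proper initial part of a cell does not hold $g$. For $f\in\C^n$, put $y_f(\sigma)=\int_0^\sigma\Pi_Kf$. Let $W$ be the subspace of those $w$ such that $b_a^*w=0$ for all $a\in L:=\bigcup L_k$ and, for some $e_0\in\C^n$,
\begin{equation}\label{W}
b_a^*\big(e_0+y_{Sw}(\sigma_{a,k})\big)=0\quad\forall k\in\mathbb Z,\ a\in L_k.
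\end{equation}
Take any $\omega_j\in E_j$, and let $\omega=\lim\omega_j>0$ and $w=\lim x_j(t_j,\omega_j)$. The functions $e_j(\sigma)=x_j(t_j+l_j\sigma,\omega_j)/l_j$ have dissipation $o(1)$ on the window. Their forcing $\omega_jSx_j$ tends to $\omega Sw$ uniformly on each cell, by Lemma \ref{osc}. So $e_j-e_j(0)\to\omega y_{Sw}$, by Lemma \ref{lim}.

Since $b_a^*e_j\to0$ at the chosen times, the projection of $e_j(0)$ on $\spn\{b_a:a\in L\}$ is bounded. Write its limit as $\omega e_0$. Then (\ref{W}) holds, and $b_a^*w=\lim l_jb_a^*e_j(0)=0$ for $a\in L$. Thus $w\in W$. As the $\omega_j$ were arbitrary, $\dist(x_j(t_j,\cdot),W)\to0$ uniformly on $E_j$.

{\em Exclusion of $v$.} Suppose $(v,g)$ is admissible with the given label and $v\in W$. Then $b_a^*(Sv-g)=0$ for $a\in L$, so $Sv-g\in K(\sigma)$ a.e. Hence $e=e_0+y_g$ satisfies $b_a^*e(\sigma_{a,k})=0$ for $a\in L_k$. Put $\varphi=\operatorname{Re}g^*e$. Since $e$ is Lipschitz and only finitely many sets $L_k$ and subspaces $K(\sigma)$ occur,
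\[
|\varphi|\le C|Y_k|\ \text{ on }Y_k,\qquad \varphi'=|\Pi_Kg|^2\ge c\ \text{ a.e.},
\]
with constants independent of $k$. So $\varphi$ is bounded, which forces $\sum|Y_k|<\infty$. Then $\sup_{Y_k}|\varphi|\to0$ as $k\to\pm\infty$. As $\varphi$ is non-decreasing, it vanishes identically. This contradicts $\varphi'\ge c$ on $Y_0$. \eop

We call the intervals in (i), or the times and subspace in (ii), a {\em witness} for the label.

\stp{4} $(C_6)\Rightarrow(C_5)$. Suppose ISS fails for some speeds $\omega_j\to0$. Then there are intervals $[s_j,s_j+1/\omega_j]$ carrying solutions with unit initial norm and dissipation at most $\omega_j^2$. Rescaling time gives solutions $x_j$ on $[0,1]$ for speed $1$ and the gains $p_a^j(t)=\omega_j^{-1}p_a(s_j+t/\omega_j)$. By Lemmas \ref{osc} and \ref{lim}, they converge to a function $x$ with $|x|\equiv1$, $x(t)\in K(t)$ and $\dot x=\Pi_{K(t)}Sx$.

The boundaries of the sets $F_a$ are nowhere dense, so $K(t)$ equals a fixed $K$ on some open interval. There
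\[
x(t)=\sum_\lambda e^{\ii\lambda t}v_\lambda,\qquad g(t):=Sx-\dot x=\sum_\lambda e^{\ii\lambda t}g_\lambda,
\]
where the $(v_\lambda,g_\lambda)$ are modes with distinct frequencies $\lambda$, and $g(t)\in K^\perp$.

By analyticity, there is a compact subinterval $I$ on which each of the finitely many relations $b_a^*x(t)=0$ and $g(t)\in\spn\{b_a:a\in L\}$ holds either identically or nowhere. The pairs $(x(t),g(t))$, $t\in I$, are then admissible and share one label. A relation that holds identically also holds for each $(v_\lambda,g_\lambda)$. So the function $q^j$ of this label dominates a rate of the rescaled system.

The rescaled functions $\tau^j_g$ satisfy $\tau^j_g(t)\ge\omega_j\tau_g(s_j+t/\omega_j)$ for every $g$. Hence $(C_6)$ gives $\int_Rq^j\ge c\,\omega_j$ on the middle third $R$ of $I$. Apply Lemma \ref{wit} with $R^+=I$, $\eta_j=c\,\omega_j$, and $\nu$ the unit mass at $1$. Case (i) is impossible, since $g(t)\in K^\perp\subseteq G(I_j)$ for large $j$. Case (ii) is impossible, since it would give both $x(\lim t_j)\in W$ and $x(\lim t_j)\notin W$. This proves Theorem \ref{iss}.

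\stp{5} {\em Continuation in $\omega$.} We use the Tur\'an--Nazarov inequality \citep{N94}. It states that there is an absolute constant $A$ such that, if $T(\omega)=\sum_{k=1}^Nc_ke^{\ii a_k\omega}$ with real $a_k$, and $E$ is a subset of positive measure of an interval $I$, then
\begin{equation}\label{TN}
\sup_I|T|\le(A|I|/|E|)^{N-1}\sup_E|T|.
\end{equation}
It lets us replace unbounded durations $d_j$ by fixed ones.

\begin{lem}\label{cont}
Let $\Gamma\subset\R^r$ be finite and let $d_j\in[1,\infty)^r$. There is $d\in[1,\infty)^r$ with the following property. Let $F(\omega,\theta)=\sum_{\gamma\in\Gamma}c_\gamma(\omega)e^{\ii\gamma\cdot\theta}$ with entire $c_\gamma$. Let $E_j$ be subsets of a fixed compact interval, with $|E_j|\ge\delta>0$. If $\sup_{\omega\in E_j}|F(\omega,\omega d_j)|\to0$, then $F(\omega,\omega d)=0$ for all $\omega\in\C$.
\end{lem}
\prf Write $\gamma\sim\gamma'$ if $(\gamma-\gamma')\cdot d_j$ has a finite limit. Linear images of polyhedra are closed. So there is $d\in[1,\infty)^r$ such that $(\gamma-\gamma')\cdot d$ equals this limit whenever $\gamma\sim\gamma'$. Choose representatives $\gamma_k$ of the equivalence classes, and put
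\[
C_k(\omega)=\sum_{\gamma\sim\gamma_k}c_\gamma(\omega)e^{\ii\omega(\gamma-\gamma_k)\cdot d}.
\]
It suffices to show that every $C_k$ vanishes identically. Uniformly on the compact interval,
\[
F(\omega,\omega d_j)=\sum_kC_k(\omega)e^{\ii\omega\gamma_k\cdot d_j}+o(1).
\]
Suppose $C_1\not\equiv0$. After removing a set of measure $\delta/2$, we may assume $|C_1|\ge c$ on $E_j$. Divide the compact interval into equal parts of length $h$. One part $I$ satisfies $|E_j\cap I|\ge c'h$ for large $j$, with $c'>0$ independent of $h$. Choose $\omega_0\in I$ with $|C_1(\omega_0)|\ge c$, and let $T_j(\omega)=\sum_kC_k(\omega_0)e^{\ii\omega\gamma_k\cdot d_j}$.

Then $|T_j|\le Ch+o(1)$ on $E_j\cap I$. By (\ref{TN}), a bound of the same form holds on $I$, with $C$ independent of $h$. But the frequencies of $T_j$ move infinitely far apart, so the average of $|T_j|^2$ over $I$ tends to $\sum_k|C_k(\omega_0)|^2\ge c^2$. This is impossible for small $h$. \eop

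\stp{6} {\em Imaginary speeds.} Let $\mathcal F$ be the finite family consisting of the subspaces $\bigcap_{a\in L}\ker b_a^*$ for $L\subseteq\{1,\dots,m\}$ and, for each set of labels, the span of the vectors $v$ of all modes with a label in that set. Put $H=-\ii S$. Let $\Lambda$ be the finite set of eigenvalues of the Hermitian maps $\Pi_KH|_K$, $K\in\mathcal F$. The next proof applies the length estimate of \citet{L63} to a Rayleigh quotient flow \citep{HM94} whose constraint subspace switches.

\begin{lem}\label{imag}
Let $K:[0,T]\to\mathcal F$ be measurable, and let subspaces $W_l$ be attached to finitely many times $t_l$. Suppose that for every $\omega\in\C$ there is a nonzero absolutely continuous $x$ with
\[
\dot x=\omega\Pi_{K(t)}Sx\ \text{ and }\ x(t)\in K(t)\ \text{ a.e.},\quad x(t_l)\in W_l .
\]
Then we can delete at most $|\Lambda|-1$ points from $(0,T)$ so that each remaining open interval $I$ has a mode $(v,g)$ with $g\perp K(t)$ for a.e. $t\in I$, and $v\in W_l$ whenever $t_l\in I$.
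\end{lem}
\prf Take $\omega=-\ii s$ with $s>0$, so that $\dot x=s\Pi_KHx$. Put $z=x/|x|$, $\rho=z^*Hz$ and $w=\Pi_KHz-\rho z$. Since $z\in K(t)$,
\begin{equation}\label{ray}
\dot z=sw,\qquad\dot\rho=2s|w|^2\quad\text{a.e.}
\end{equation}
The spectral measure of $z$ for $\Pi_KH|_K$ is supported in $\Lambda$, and has mean $\rho$ and variance $|w|^2$. If $\rho$ lies between consecutive points $\lambda_-,\lambda_+$ of $\Lambda$, then integrating $(\lambda-\lambda_-)(\lambda-\lambda_+)\ge0$ gives $|w|^2\ge(\rho-\lambda_-)(\lambda_+-\rho)$. Therefore
\begin{equation}\label{loj}
|w|^2\ge c\,\dist(\rho,\Lambda),\qquad\int_0^T|w|^2\le\|H\|/s .
\end{equation}
Let $s\to\infty$ along a sequence for which the monotone functions $\rho$ converge pointwise. By (\ref{loj}), the limit lies in $\Lambda$ a.e., so it has at most $|\Lambda|-1$ jumps in $(0,T)$. Delete these points.

On a compact subinterval of a remaining interval $I$, $\rho$ tends uniformly to some $\lambda\in\Lambda$. By (\ref{ray}), $w=0$ a.e. on $\{\rho=\lambda\}$. So (\ref{ray}) and (\ref{loj}) give, on this subinterval,
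\[
\int|\dot z|\,dt\le C\int_{\{\rho\ne\lambda\}}\frac{\dot\rho\,dt}{|\rho-\lambda|^{1/2}}\to0 .
\]
Along a subsequence, $z$ therefore tends locally uniformly on $I$ to a constant unit vector $v$. This vector inherits the constraints, and (\ref{loj}) gives $\Pi_{K(t)}(H-\lambda)v=0$ a.e. on $I$. Take $g=(S-\ii\lambda)v=\ii(H-\lambda)v$. \eop

\stp{7} {\em Structure of almost undamped solutions.} Fix $\Omega>1$, gains $p^j_a$, and positive numbers $\eta_j\to0$. Let $\nu$ be normalized Lebesgue measure on $[1/\Omega,\Omega]$. Consider compact intervals $J_j$ with left endpoints $s_j$.

A family of solutions $x_j(\cdot,\omega)$ on $J_j$ is {\em quiet} if it is measurable in $\omega$, $|x_j|\le1$, and $\sup_\omega D(x_j;J_j)=o(\eta_j)$. It is {\em pure} on $J_j$, with subspace $N\in\mathcal F$, if
\[
\sup_{t\in J_j}\big|x_j(t,\omega)-e^{\omega(t-s_j)S_N}\Pi_Nx_j(s_j,\omega)\big|\to0
\]
in $\nu$-measure. Both properties pass to subintervals.

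The label of a mode is {\em active} on $J_j$ if $\eta_j^{-1}\int_{J_j}q^j\to\infty$, and {\em inactive} otherwise. Starting from the left, cut $J_j$ into {\em rounds} and a remainder. A round is a shortest interval of length at least $1$ on which $\int q^j\ge\eta_j$ for every active label. By minimality, any sequence of rounds or remainders has bounded length or has fewer active labels than $J_j$.

\begin{lem}\label{struct}
Let $x_j$ be quiet on $J_j$.\newline
{\rm (a)} For large $j$, $J_j$ can be cut into a fixed finite number of intervals, each of which has bounded length or is an interval on which $x_j$ is pure.\newline
{\rm (b)} If the number of rounds tends to $\infty$, then $x_j$ is pure on $J_j$, with $N$ the span of the vectors $v$ of the modes with inactive labels.
\end{lem}
\prf We use induction on the number of active labels. Part (a) is trivial for intervals of bounded length. Hence it holds, for every quiet family, on every sequence of rounds or remainders. This includes the base case, in which their lengths are at most $1$. If the number of rounds is bounded, (a) follows for $J_j$. Otherwise (a) follows from (b), which we now prove.

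{\em Removing the inactive modes.} Let $(v,g)$ and $(v',g')$ be modes with inactive labels. Their rates have integrals $O(\eta_j)\to0$ on $J_j$. For large $j$, the interval $J_j$ therefore holds $g$, by (\ref{cells}), and $b_a^*v'=0$ for all $a\in L(J_j)$. So $g\perp N$, that is, $S_Nv=\ii\lambda v$. Applying (\ref{test}) to a basis of $N$ made of such vectors $v$ gives
\begin{equation}\label{hid}
\Pi_Nx_j(t)=e^{\omega(t-s_j)S_N}\Pi_Nx_j(s_j)+o(1)
\end{equation}
uniformly in $t$ and $\omega$. Thus $|\Pi_Nx_j|$ and $|x_j|$ are constant on $J_j$ up to $o(1)$. It suffices to prove that $\Pi_{N^\perp}x_j\to0$ in measure at one time.

Put $M=6|\Lambda|+3$. Since the number of rounds tends to $\infty$, there are $M$ consecutive rounds on whose union $J_j'$ each inactive label has $\int q^j=o(\eta_j)$. Let $s_j'$ be the left endpoint of $J_j'$. By Lemma \ref{mode} and linearity, the solution starting from $\Pi_Nx_j(s_j')$ has dissipation $o(\eta_j)$ on $J_j'$. Hence the solution $y_j$ starting from $\Pi_{N^\perp}x_j(s_j')$ is quiet on $J_j'$. As in (\ref{hid}), $\Pi_Ny_j\to0$ uniformly. Suppose, for a contradiction, that $y_j(s_j',\cdot)$ does not tend to $0$ in measure.

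{\em A finite model.} Apply (a) to $y_j$ on each of the $M$ rounds. Apply Lemma \ref{wit} to $y_j$, with $h=1$, for each active label and each round other than the first and the last. Cut further at the witness times and at the endpoints of the witness intervals. This divides $J_j'$ into finitely many pieces. The {\em short} pieces have bounded length. The {\em long} pieces have lengths $d_{j,1},\dots,d_{j,r}\to\infty$, and $y_j$ is pure on them with subspaces $N_1,\dots,N_r$. We allow $r=0$.

There are $\delta>0$ and sets $E_j$ with $|E_j|\ge\delta$ on which $|y_j(s_j',\omega)|\ge\delta$, and on which the finitely many convergences in measure just obtained are uniform.

For $(\omega,\theta)\in\C\times\C^r$, propagate a vector $w\in\C^n$ through the pieces as follows. On the limit of a short piece, solve $\dot x=\omega\Pi_{K(t)}Sx$, with $K(t)$ given by (\ref{K}). A piece of limiting length zero acts as the identity. Across the $l$th long piece, multiply by $\exp(\theta_lS_{N_l})$. Impose these constraints:
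\begin{itemize}
\item $x(t)\in K(t)$ on short pieces of positive limiting length;
\item $x\in N_l$ at the start of the $l$th long piece;
\item $x\in W$ at each witness time, where $W$ is its subspace;
\item $x\perp N$ at the endpoints of the rounds.
\end{itemize}
They form a possibly infinite system of homogeneous linear equations for $w$. Each $n\times n$ minor of this system has the form $F(\omega,\theta)$ of Lemma \ref{cont}, and one finite set $\Gamma$ serves for all minors.

Take any $\omega_j\in E_j$, and propagate $w_j=y_j(s_j',\omega_j)$ with the parameters $(\omega_j,\omega_jd_j)$. The result differs from $y_j(\cdot,\omega_j)$ by $o(1)$. This follows piece by piece, from Lemmas \ref{osc} and \ref{lim} on short pieces and from purity on long ones. So $w_j$ satisfies each equation up to $o(1)$. The coefficients are bounded and $|w_j|\ge\delta$, so every minor satisfies $F(\omega_j,\omega_jd_j)\to0$.

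Since the $\omega_j\in E_j$ were arbitrary, Lemma \ref{cont} gives one vector $d$ such that all minors vanish at $(\omega,\omega d)$ for every $\omega\in\C$. The equations thus have a nonzero solution for all these parameters.

{\em The contradiction.} Replace the $l$th long piece by an interval of length $d_l$ on which $K(t)=N_l$, and replace the short pieces by their limits. We obtain a problem to which Lemma \ref{imag} applies, and in which every round has length at least $1$.

Group the rounds into $2|\Lambda|+1$ consecutive triples. The deleted points and the two endpoints meet at most $2|\Lambda|$ closed triples. So some closed triple lies in one of the open intervals of Lemma \ref{imag}. Let $(v,g)$ be the mode of that interval. Since $0\ne v\perp N$, its label is active. The witness for this label on the middle round lies within the triple.

In case (ii) of Lemma \ref{wit}, we have $v\notin W$, contrary to Lemma \ref{imag}. In case (i), $I_j$ consists of short pieces, one of which has positive limiting length. On that piece, $K(t)^\perp\subseteq G(I_j)$ for large $j$. So $g\notin K(t)^\perp$ there, again contrary to Lemma \ref{imag}. \eop

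\stp{8} {\em Theorem \ref{rate}(a) and $(C_3)\Rightarrow(C_2)$.} Enlarging $\Omega$, we may assume $\Omega>1$ and $1/\Omega<\delta/4$. We claim that there is an integer $j\ge2$ such that, for all gains and all $s,t$ with $\kappa(s,t)\ge j$,
\begin{equation}\label{block}
\big|\{\omega\in(0,\Omega]:\|\Phi_\omega(t,s)\|>1-j^{-2}\}\big|\le\delta/2 .
\end{equation}
If not, choose gains $p_a^j$ and intervals $J_j$ violating this for each $j$. For $\omega$ in the set in (\ref{block}), start a solution from a unit vector whose image has norm greater than $1-j^{-2}$. Taking the first such vector in a fixed dense sequence makes the choice measurable. Use the zero solution for the other $\omega$.

This family is quiet for $\eta_j=1/j$. All labels of modes are active, and there are at least $j$ rounds. Lemma \ref{struct}(b), with $N=\{0\}$, says that the initial vectors tend to $0$ in measure. But they are unit vectors on subsets of $[1/\Omega,\Omega]$ of measure at least $\delta/4$. This proves the claim.

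Any $[s,t]$ contains $k=\lfloor\kappa(s,t)/j\rfloor$ non-overlapping intervals to which (\ref{block}) applies. By Markov's inequality, outside a set of $\omega$ of measure at most $\delta$, at least half of their transition matrices have norm at most $1-j^{-2}$. All forward transition matrices are contractions. Hence $\|\Phi_\omega(t,s)\|\le(1-j^{-2})^{k/2}$, which gives Theorem \ref{rate}(a).

Under $(C_3)$ we have $\kappa(0,t)\to\infty$, because there are finitely many rates. So $\|\Phi_\omega(t,0)\|\to0$ in measure on bounded sets of $\omega$. This norm is non-increasing in $t$, so it tends to $0$ for almost every $\omega$. This proves Theorems \ref{main} and \ref{rate}.

\begin{rem}
Under $(C_6)$ and for small $\omega$, choose $T$ with $\|\Phi_\omega(t+T,t)\|\le1/2$ for all $t\ge0$. Then
\[
V^\sharp(t,x)=|x|^2+\int_t^{t+T}|\Phi_\omega(s,t)x|^2ds
\]
satisfies $\dot V^\sharp\le-\frac34|x|^2+2(1+T)|x||u|$ a.e., so it is a strict ISS Lyapunov function. Our test for its existence is explicit. The function itself, unlike the one in \citep{MM05}, involves the flow.
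\end{rem}

\begin{rem}
For real systems, Theorems \ref{main} and \ref{iss} persist if each output $y_a=b_a^*x$ is fed back through a Carath\'eodory nonlinearity with $k_1y^2\le y\sigma_a(t,y)\le k_2y^2$, where $k_1>0$. Along a trajectory this gives (\ref{sys}) with gains $\tilde p_a\in[k_1p_a,k_2p_a]$. Let $x$ and $\tilde x$ be solutions for the two sets of gains with a common initial state, and let $D$ and $\tilde D$ be their dissipations. Integrating the derivative of $|x-\tilde x|^2$ gives
\[
D+\tilde D\le\sum_a\int(p_a+\tilde p_a)|y_a\tilde y_a|\le C\sqrt{D\tilde D}.
\]
So the energy losses on any interval are comparable, with constants depending only on $k_1$ and $k_2$. For each $\omega$, asymptotic stability and ISS are therefore unchanged.
\end{rem}

\section{Illustration}\label{sec4}
We first evaluate $(C_3)$ when the $b_a$ are linearly independent. Call damper $a$ {\em free} if $\int_0^\infty p_a<\infty$, {\em locked} if $\int_0^\infty\tau_{b_a}<\infty$, and {\em effective} otherwise. For instance, the gain $(1+t)^\alpha$ is free for $\alpha<-1$, locked for $\alpha>1$, and effective for $|\alpha|\le1$.

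If $g=\sum c_ab_a\ne0$, then $\tau_g=\max\{\tau_{b_a}:c_a\ne0\}$. If $g$ is outside the span of the $b_a$, then $\tau_g\equiv1$. Let $K$ be the common kernel of the locked $b_a^*$. Then $(C_3)$ says that
\begin{quote}
no eigenvector of $S_K$ in $K$ is annihilated by all the effective $b_a^*$.
\end{quote}
The relative timing of the gains plays no role. For dependent directions it does matter, since two dampers can take turns at holding the same force.

For the oscillator $\ddot y+p(t)\dot y+\omega^2y=0$, with $x=(\omega y,\dot y)$, the condition is that $p$ be effective. Equivalently, $\int p=\infty$ and the lengths of the successive intervals of unit mass are not square summable. This is the growth condition of \citep{HKT95}.

For an example with two dampers, take the ladder $(Sx)_k=x_{k+1}-x_{k-1}$, $1\le k\le4$, with $x_0=x_5=0$. No eigenvector of $S$ has a zero entry. So any effective damper on $x_2$ stabilizes the ladder for almost every $\omega$. Now add a damper on $x_4$ with gain $t^2$. It is locked, and $(1,0,1,0)$ becomes an eigenvector of $S_K$. Asymptotic stability is then lost for every $\omega$. Moving the effective damper from $x_2$ to $x_1$ restores it for almost every $\omega$.

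\begin{rem}
Neither $(C_2)$ nor $(C_5)$ can be strengthened to all $\omega$. For the oscillator, let $p=k$ on $[k\pi,k\pi+1/k]$ for $k\ge1$, and $p=0$ elsewhere. Then $(C_3)$ and $(C_6)$ hold. For an integer $\omega$, the undamped motion $w=(-\cos\omega t,\sin\omega t)$ has $\int w^*Pw<\infty$. Since $\frac{d}{dt}w^*x=-w^*Px$, the Cauchy--Schwarz inequality shows that a solution with $x(s)=w(s)$ does not tend to $0$ if $s$ is large.
\end{rem}

The exceptional speeds are harmless when $\omega$ is a spatial frequency. Let $A_1,\dots,A_d$ be constant Hermitian matrices, let $P$ be as in (\ref{sys}), and consider
\begin{equation}\label{pde}
\partial_tU+\sum_{k=1}^dA_k\partial_kU+P(t)U=0\quad\text{on }\R^d ,
\end{equation}
with solutions defined by the Fourier transform.

\begin{cor}
Every solution of (\ref{pde}) with $L^2$ initial data tends to $0$ in $L^2$ if and only if, for almost every unit vector $\theta\in\R^d$, condition $(C_3)$ holds for $S=-\ii\sum_k\theta_kA_k$.
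\end{cor}
\prf At the frequency $\omega\theta$, the transform $\hat U$ solves (\ref{sys}) with $u=0$. By Plancherel's theorem and dominated convergence, all solutions decay exactly when this system is asymptotically stable for almost every frequency. By Theorem \ref{main}, the set of $\omega$ where this fails on a given ray is null if $(C_3)$ holds, and is $(0,\infty)$ otherwise. Now integrate in polar coordinates. \eop

For constant gains, $\tau_g$ is bounded away from $0$ when $g\ne0$. Then $(C_3)$ says that $\ker P$ contains no eigenvector of $\sum\theta_kA_k$, which is the condition of \citet{SK85} in the direction $\theta$.

\section{Conclusion}\label{sec5}
For lossless linear plants with finitely many fixed damping directions, the rates of Definition \ref{rates} play the part that the decay parameter plays in \citep{MM05}. Their non-integrability characterizes asymptotic stability at almost every speed, and their persistency of excitation characterizes ISS at small speeds. We have not treated nonlinear plants, or damping directions that vary continuously in time. It also remains open whether $(C_6)$ yields a strict Lyapunov function that can be written down without the flow.

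\begin{thebibliography}{xx}

\bibitem[Chaillet {\em et al.}(2008)]{CCLS08}
Chaillet, A., Chitour, Y., Lor\'{\i}a, A. \& Sigalotti, M. (2008). Uniform stabilization for linear systems with persistency of excitation: the neutrally stable and the double integrator cases. {\em Math. Control Signals Systems}, 20, 135--156.

\bibitem[Ghisi {\em et al.}(2016)]{GGH16}
Ghisi, M., Gobbino, M. \& Haraux, A. (2016). The remarkable effectiveness of time-dependent damping terms for second order evolution equations. {\em SIAM J. Control Optim.}, 54, 1266--1294.

\bibitem[Hante {\em et al.}(2012)]{HST12}
Hante, F., Sigalotti, M. \& Tucsnak, M. (2012). On conditions for asymptotic stability of dissipative infinite-dimensional systems with intermittent damping. {\em J. Differential Equations}, 252, 5569--5593.

\bibitem[Hatvani(1996)]{H96}
Hatvani, L. (1996). Integral conditions on the asymptotic stability for the damped linear oscillator with small damping. {\em Proc. Amer. Math. Soc.}, 124, 415--422.

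\bibitem[Hatvani {\em et al.}(1995)]{HKT95}
Hatvani, L., Krisztin, T. \& Totik, V. (1995). A necessary and sufficient condition for the asymptotic stability of the damped oscillator. {\em J. Differential Equations}, 119, 209--223.

\bibitem[Helmke \& Moore(1994)]{HM94}
Helmke, U. \& Moore, J. (1994). {\em Optimization and Dynamical Systems.} Springer, London.

\bibitem[Ishihara \& Sugie(2017)]{IS17}
Ishihara, K. \& Sugie, J. (2017). Uniform asymptotic stability of time-varying damped harmonic oscillators. {\em Proc. Amer. Math. Soc. Ser. B}, 4, 31--46.

\bibitem[Kirchheim {\em et al.}(2009)]{KKM09}
Kirchheim, B., Kopeck\'a, E. \& M\"uller, S. (2009). Do projections stay close together? {\em J. Math. Anal. Appl.}, 350, 859--871.

\bibitem[{\L}ojasiewicz(1963)]{L63}
{\L}ojasiewicz, S. (1963). Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In: {\em Les \'Equations aux D\'eriv\'ees Partielles}, CNRS, Paris, 87--89.

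\bibitem[Malisoff \& Mazenc(2005)]{MM05}
Malisoff, M. \& Mazenc, F. (2005). Further remarks on strict input-to-state stable Lyapunov functions for time-varying systems. {\em Automatica}, 41, 1973--1978.

\bibitem[Mazenc(2003)]{M03}
Mazenc, F. (2003). Strict Lyapunov functions for time-varying systems. {\em Automatica}, 39, 349--353.

\bibitem[Nazarov(1994)]{N94}
Nazarov, F. (1994). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. {\em St. Petersburg Math. J.}, 5, 663--717.

\bibitem[Shizuta \& Kawashima(1985)]{SK85}
Shizuta, Y. \& Kawashima, S. (1985). Systems of equations of hyperbolic-parabolic type with applications to the discrete Boltzmann equation. {\em Hokkaido Math. J.}, 14, 249--275.

\bibitem[Smith(1961)]{Sm61}
Smith, R.A. (1961). Asymptotic stability of $x''+a(t)x'+x=0$. {\em Quart. J. Math. Oxford}, 12, 123--126.

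\bibitem[Sontag(1989)]{S89}
Sontag, E. (1989). Smooth stabilization implies coprime factorization. {\em IEEE Trans. Automat. Control}, 34, 435--443.

\bibitem[Sugie(2014)]{Su14}
Sugie, J. (2014). Asymptotic stability of coupled oscillators with time-dependent damping. {\em Z. Angew. Math. Phys.}, 65, 1189--1205.

\end{thebibliography}

\end{document}
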